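# The Cost of Learning Block Diagonal Curvature: Polylogarithmic for Blocks of Order Two, Polynomial from Order Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diagonal and partitioned quasi-Newton methods use their gradient evaluations to learn a small part of the Hessian. We ask when such learning can remove the effect of ill-conditioning. The objective in $n$ variables is a known convex function plus unknown functions of disjoint blocks of at most $d$ variables. The unknown terms are strongly convex, with Lipschitz gradients and condition number $\kappa$. Only gradient evaluations are counted. For $d\le2$, a deterministic method reduces the distance to the minimizer by a factor $\varepsilon$ with $O(\log^4(n\kappa)\log(\kappa/\varepsilon))$ evaluations. For $d=3$, every randomized method needs $\Omega(\kappa^{1/20}/\log\kappa)$ evaluations in the worst case, already for $\varepsilon=1/10$ and $n$ polynomial in $\kappa$. For $d\ge5$ the bound rises to $\Omega(\kappa^{1/2-3/(d+2)}/\log\kappa)$, which approaches the cost of the accelerated gradient method. For polynomially small $\varepsilon$, a polynomial lower bound persists when the known part is quadratic and the Hessian has at most nine nonzeros per row, in known positions.

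*2020 Mathematics Subject Classification:* Primary: 90C53, 90C60; Secondary: 90C25, 65K05

*Keywords and phrases:* Diagonal updating, partitioned quasi-Newton method, partial separability, evaluation complexity, large-scale optimization.

## 1. Introduction

Large problems of the form

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

are often treated by a quasi-Newton iteration

$$x_{k+1}=x_k-\alpha_kB_k^{-1}\nabla f(x_k) \tag{1.2}$$

in which $B_k$ has few free entries. Zhu, Nazareth and Wolkowicz [19] take $B_k$ diagonal. Leong, Farid and Hassan [9] keep such a diagonal positive definite by scaling, and study its linear convergence on strictly convex quadratics. Sparse updates [17] and partitioned updates [5] admit a few more entries per row.

One expectation lies behind all these methods. If the unknown curvature has few entries per row, a few gradients should reveal it, and ill-conditioning should cease to matter. This is true for quadratics [3]. For other functions the curvature changes while it is being learned, and local superlinear convergence does not tell us the total cost.

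To isolate the cost of learning, we give the method everything else for free. We consider

$$f(x)=\phi(x)+\sum_{j=1}^m h_j(x_j), \tag{1.3}$$

where $\phi$ is a known convex function and $x_1,\dots,x_m$ are disjoint blocks of at most $d$ variables. The $h_j$ are unknown, $\mu$-strongly convex and have $L$-Lipschitz gradients. Put $\kappa=L/\mu$. Thus only the diagonal blocks of the Hessian have to be learned.

We find that the expectation is correct exactly when $d\le2$.

* For $d\le2$, the number of gradient evaluations is polylogarithmic in $n$, $\kappa$ and the reciprocal accuracy (Theorem 4.1). The method uses piecewise linear models and solves two explicit convex programs per iteration. Their cost is not counted.
* For $d=3$, a power of $\kappa$ is necessary in dimension polynomial in $\kappa$, even for randomized methods. As $d$ grows, the exponent tends to $1/2$, the exponent of Nesterov's method (Theorem 5.4).
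* The same threshold holds for overlapping convex elements, when element gradients are available and each variable lies in boundedly many elements. Elements of two variables cost a polylogarithm (Corollary 4.2). Elements of three variables can cost a power of $n$ at polynomially small accuracy (Theorem 5.5).

The lower bounds cover every block diagonal, sparse or partitioned update, with any scaling, line search or amount of storage.

Section 2 fixes the model and reviews earlier work. Section 3 builds the method for small blocks, and Section 4 analyzes it. Section 5 proves the lower bounds.

## 2. Structured problems and their evaluation cost

In (1.3), $\phi$ is closed, proper and convex, and may take the value $+\infty$. We write $h=\sum_jh_j$ and assume $\kappa\ge2$. A method knows $\phi$, the blocks, $\mu$, $L$ and a starting point $x^0$.

A *call* at $x$ returns $\nabla h(x)$. If $\phi$ is differentiable, this is equivalent to returning $\nabla f(x)$. In the lower bounds a call also returns every value $h_j(x_j)$. With $x^*$ the minimizer, a point $\hat x$ is an *$\varepsilon$-solution* if

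$$\|\hat x-x^*\|\le\varepsilon\|x^0-x^*\|,\qquad 0<\varepsilon<1 .$$

Two benchmarks frame the problem. If $h$ is quadratic, $d+1$ calls determine $\nabla h$. For general $h$, the restarted accelerated proximal gradient method [2, 13] uses $O(\sqrt\kappa\log(2/\varepsilon))$ calls and makes no use of the blocks.

The classical $\sqrt\kappa$ lower bounds [12, 13, 18] do not decide between these benchmarks. They either confine the iterates to the span of the gradients, or hide a chain of variables behind an unknown rotation. The first restriction excludes diagonal scaling. The second makes the unknown part of the Hessian dense.

Recent work on diagonal metrics competes with the best fixed diagonal preconditioner [7, 8], or bounds the error of diagonal secant estimates [10]. A fixed preconditioner cannot remove the ill-conditioning caused by curvature that varies with $x$.

The closest positive results are the following. Hochbaum and Shanthikumar [6] minimize separable convex functions under linear constraints by successive piecewise linear approximation. The case $d=1$ of our method is close in spirit to their work and to iterative refinement [1]. Dong, Jiang, Lee, Padmanabhan and Ye [4] minimize a sum of convex elements with a number of single-element evaluations that is nearly linear in the total size of the elements. For small elements this is polylogarithmic per element on average, but the evaluations are sequential. Theorem 5.5 shows that polylogarithmically many *full* evaluations cannot achieve the same.

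Our lower bound borrows three ideas: pointer chasing [14], set systems with small intersections [15], and Nemirovski's argument that hidden data are discovered in order [11].

## 3. Piecewise linear models for blocks of order two

In Sections 3 and 4 we scale $f$ so that $\mu=1$ and $L=\kappa$. A block of order one is padded with a dummy variable $t$, started at zero, and the term $t^2/2$.

Using convex conjugates, define the nonnegative functions

$$\gamma_0(x,p)=\phi(x)+\phi^*(-p)+p^Tx,\qquad \gamma_j(x_j,p_j)=h_j(x_j)+h_j^*(p_j)-p_j^Tx_j .$$

Their sum is the duality gap

$$\Gamma(x,p)=f(x)+\phi^*(-p)+h^*(p).$$

It vanishes at $(x^*,p^*)$, where $p^*=\nabla h(x^*)$. It is a function of $x$ plus a function of $p$, so

$$\Gamma(x,p)+\Gamma(x',p')=\Gamma(x,p')+\Gamma(x',p). \tag{3.1}$$

Strong convexity of $h$ and $h^*$ gives

$$\|x-x^*\|^2\le2\Gamma(x,p),\qquad \|p-p^*\|^2\le2\kappa\Gamma(x,p). \tag{3.2}$$

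We do not approximate a block to small relative error everywhere. We only need a model that is good *halfway* to every possible target. In the plane, such a model can be built from one-dimensional approximations. The subdivision below is a variant of the usual adaptive one; compare [16].

**Lemma 3.1.** *Let $S=\{z\in\mathbb R^2:\|z-c\|_\infty\le R\}$, $\delta>0$ and $\Lambda\ge2$. Let $H:S\to[\delta,\Lambda\delta]$ be convex, with*

$$|H(z)-H(z')|\le\Lambda\delta\,\|z-z'\|_\infty/R .$$

*Suppose that at any $z\in S$ we can obtain an estimate $\hat H(z)\in[H(z),1.01H(z)]$. Then $O(\log^3\Lambda)$ estimates determine a convex piecewise linear function $M\ge H$ on $S$ such that*

$$M\Big(\frac{c+z}2\Big)\le\frac98\cdot\frac{H(c)+H(z)}2\qquad(z\in S). \tag{3.3}$$

*Proof.* Let $S_i$ be the square with center $c$ and radius $2^{-i}R$, for $0\le i\le I=\lceil\log_2(200\Lambda)\rceil$. Treat each side of each square as follows. Obtain estimates at the ends and the midpoint of the segment. Accept the segment if the largest estimate is at most $1.02$ times the smallest. Otherwise halve it and treat both halves in the same way.

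A segment of length at most $R/(200\Lambda)$ is accepted, so there are $O(\log\Lambda)$ generations. On a rejected segment, $\log H$ varies by at least $\log1.009$. By convexity, the total variation of $\log H$ along a side is at most $2\log\Lambda$. Each generation therefore contains $O(\log\Lambda)$ rejected segments. Summing over all sides gives the stated count.

Let $M$ be the largest convex function on $S$ that is at most $\hat H$ at the sampled points. Then $M\ge H$.

On an accepted segment, let $U$ be the largest of the three estimates. Both $M$ and $H$ are at most $U$ on the segment, and $H\ge0.97U$ at its midpoint. Reflecting about the midpoint and using convexity gives $H\ge0.94U$ throughout. On $S_I$ the function $H$ varies by at most $\delta/100$, so the estimates at the corners give $M\le1.01^2H$ there. Hence $M\le\frac98H$ on

$$E=S_I\cup\bigcup_i\partial S_i .$$

For $z\in S$ there is $\theta\in[\frac12,1]$ with $y=c+\theta(z-c)\in E$. Also $c\in E$. Therefore

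$$M\Big(\frac{c+z}2\Big)\le\frac98\Big[\Big(1-\frac1{2\theta}\Big)H(c)+\frac1{2\theta}H(y)\Big].$$

Substituting $H(y)\le(1-\theta)H(c)+\theta H(z)$ proves (3.3). ∎

The required estimates can be computed from gradients alone.

**Lemma 3.2.** *Let $\Lambda\ge\kappa$, and suppose that $H=\gamma_j(z,q)+\delta\le\Lambda\delta$. Then $O(\log\Lambda)$ evaluations of $\nabla h_j$ give a number in $[H,1.01H]$.*

*Proof.* Put $\varrho=\sqrt{2\Lambda\delta}$. By strong convexity, the minimizer of $h_j(y)-q^Ty$ lies within distance $\varrho$ of $z$.

Apply the ellipsoid method on this disc. Its steps use only gradients. In the plane, its first $k$ iterates include a feasible point whose error in value is at most $e^{-\Omega(k)}$ times the variation over the disc [12, 13]. Since the gradient is $\kappa$-Lipschitz, $O(\log\Lambda)$ steps produce a point $y$ of the disc with

$$\|\nabla h_j(y)-q\|\le10^{-4}\delta/\varrho .$$

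We recognize such a point from its gradient.

Let $B=h_j(z)-h_j(y)-\nabla h_j(y)^T(z-y)$. Then

$$\gamma_j(z,q)=B+(\nabla h_j(y)-q)^T(z-y)+\gamma_j(y,q).$$

Since $\gamma_j(y,q)\le\frac12\|\nabla h_j(y)-q\|^2$, we get $|\gamma_j(z,q)-B|\le10^{-3}\delta$. Moreover $B=\int_0^1\psi(t)\,dt$, where

$$\psi(t)=\big(\nabla h_j(z+t(y-z))-\nabla h_j(y)\big)^T(z-y)$$

is nonincreasing and lies in $[0,\kappa\varrho^2]$.

Put $t_i=0.999^i$. Choose $I=O(\log\Lambda)$ with $t_I\kappa\varrho^2\le10^{-3}\delta$, and form

$$U=t_I\kappa\varrho^2+\sum_{i=1}^I(t_{i-1}-t_i)\psi(t_i).$$

This is an upper sum, so $U\ge B$. Its $i$th term is at most $0.999^{-1}\int_{t_{i+1}}^{t_i}\psi$, so $U\le B/0.999+10^{-3}\delta$. The number $U+1.001\delta$ has the required property. ∎

We apply these lemmas to the primal and dual problems together.

**Piecewise linear model (PLM) method.**

**Step 0.** Put $p^0=\nabla h(x^0)$. Let $x^1$ minimize $\phi(x)+(p^0)^Tx+\frac\kappa2\|x-x^0\|^2$. Set
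$$p^1=p^0+\kappa(x^1-x^0),\qquad G_1=\tfrac12\kappa^2\|x^1-x^0\|^2,\qquad k=1.$$

**Step 1.** If $8G_k\le\varepsilon^2\|x^1-x^0\|^2$, return $x^k$.

**Step 2.** Set $\delta=G_k/(36m)$, $R=\sqrt{2\kappa G_k}$ and $\Lambda=432m\kappa^2$. For each $j$, use Lemmas 3.1 and 3.2 to build a model $M_j$ of $\gamma_j(\cdot,p_j^k)+\delta$ with center $x_j^k$, and a model $N_j$ of $\gamma_j(x_j^k,\cdot)+\delta$ with center $p_j^k$. Extend each model by $+\infty$ outside its square.

**Step 3.** Let $x^{k+1}$ minimize $\gamma_0(x,p^k)+\sum_jM_j(x_j)$. Let $p^{k+1}$ minimize $\gamma_0(x^k,p)+\sum_jN_j(p_j)$.

**Step 4.** Set $G_{k+1}=\frac34G_k$, increase $k$ by one, and go to Step 1.

The blocks are disjoint, so one call serves one request from every block in Step 2. Step 3 makes no calls.

## 4. Convergence analysis

**Theorem 4.1.** *Under the assumptions of Section 2 with $d\le2$, the PLM method returns an $\varepsilon$-solution after*

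$$O\big(\log^4(n\kappa)\,\log(\kappa/\varepsilon)\big)$$

*calls. The constant is absolute; in particular, it does not depend on $\phi$.*

*Proof.* We show by induction that $\Gamma(x^k,p^k)\le G_k$.

Step 0 gives $-p^1\in\partial\phi(x^1)$, so $\gamma_0(x^1,p^1)=0$. The map $x\mapsto\kappa x-\nabla h(x)$ is $\kappa$-Lipschitz. Hence

$$\Gamma(x^1,p^1)\le\tfrac12\|\nabla h(x^1)-p^1\|^2\le G_1 .$$

Now write $(x,p)=(x^k,p^k)$ and $G=G_k$, and assume $\Gamma(x,p)\le G$. Each function $H$ modeled in Step 2 has a $\kappa$-Lipschitz gradient. Also $H-\delta$ is nonnegative on $\mathbb R^2$ and at most $G$ at the center. So the gradient has norm at most $R$ at the center, and at most $3\kappa R$ on the square. It follows that $H\le12\kappa^2G=\Lambda\delta$ on the square, with the Lipschitz bound required in Lemma 3.1. Both lemmas apply.

The minima in Step 3 are attained, because the objectives are closed and proper with bounded domains. By (3.2), $x_j^*$ and $p_j^*$ lie in the corresponding squares. Compare $x^{k+1}$ with $(x+x^*)/2$. Since $\gamma_0$ is nonnegative and convex in $x$, (3.3) gives

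$$\Gamma(x^{k+1},p)\le\frac98\Big[\frac{\Gamma(x,p)+\Gamma(x^*,p)}2+m\delta\Big].$$

In the same way,

$$\Gamma(x,p^{k+1})\le\frac98\Big[\frac{\Gamma(x,p)+\Gamma(x,p^*)}2+m\delta\Big].$$

Add these inequalities and use (3.1) on both sides:

$$\Gamma(x^{k+1},p^{k+1})+\Gamma(x,p)\le\frac{27}{16}\Gamma(x,p)+\frac{G}{16}.$$

Thus $\Gamma(x^{k+1},p^{k+1})\le\frac34G$, which completes the induction.

The map taking $x^0$ to $x^1$ is nonexpansive and fixes $x^*$. Therefore $\|x^1-x^0\|\le2\|x^0-x^*\|$. By (3.2), the stopping test guarantees an $\varepsilon$-solution. The test is met after $O(\log(\kappa/\varepsilon))$ iterations, each of which uses $O(\log^4\Lambda)$ calls. ∎

Since $\phi$ may encode linear constraints, the theorem also covers overlapping elements.

**Corollary 4.2.** *Let $f=\sum_ef_e$ be $\mu$-strongly convex. Suppose that each unknown $f_e$ is convex, has an $L$-Lipschitz gradient, and depends on at most two known variables. Suppose that each variable occurs in at most $\Delta$ elements, and that a call returns all element gradients at one point. Then an $\varepsilon$-solution can be found with $O(\Delta\log^5(n\Delta\kappa/\varepsilon))$ calls, where $\kappa=\max\{2,L/\mu\}$.*

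*Proof.* Add $\frac\nu2\|x_e-x_e^0\|^2$ to each element, with $\nu=\varepsilon\mu/(2\Delta)$. This moves the minimizer by at most $\frac\varepsilon2\|x^0-x^*\|$.

Give each element private copies of its variables, and let $\phi$ be the indicator function of the subspace on which the copies agree. Apply Theorem 4.1 with accuracy $\varepsilon/(3\sqrt\Delta)$. Copying changes norms by a factor between $1$ and $\sqrt\Delta$, so the result is an $\varepsilon$-solution.

Finally, the elements can be colored greedily with $2\Delta-1$ colors so that elements of one color are disjoint. One call for the copied problem is thus simulated by $2\Delta-1$ calls for $f$. ∎

## 5. Lower bounds for larger blocks

In three variables a block can contain a circular cone with many independent notches, of which a gradient evaluation inspects only one. We use the notches to hide a path through a layered graph.

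The obstacle is convexity: a mixture of wrong paths lies deep inside the cones and avoids the notches. We overcome it by spreading each step of the path over many blocks. Any other step shares at most one of these blocks, so a unit of flow cannot conceal a wrong step in all of them.

### 5.1. The construction

Let $d\ge3$ and $T\ge1$, and let $P,\ell$ be powers of two. Take either $(\rho,\beta)=(0,1)$, or $\rho=\frac12$ and $0<\beta\le\frac14$. Put

$$Q=P\ell,\qquad r=\log_2(PQ),\qquad K=2r(T+1),\qquad \eta=\tfrac18P^{-2/(d-2)} .$$

We assume that

$$\ell\ge\frac{120K}{\eta\beta},\qquad \ell\beta^2\ge5\ln(200K),\qquad P\ge200\,\ell\beta^2TK. \tag{5.1}$$

Choose unit vectors $\theta_0,\dots,\theta_{P-1}\in\mathbb R^{d-1}$ at mutual distance at least $\sqrt{8\eta}$. They exist because the balls of radius $\sqrt{8\eta}$ around a maximal separated set cover the sphere. Their projections then cover the unit ball of $\mathbb R^{d-2}$, so there are at least $(8\eta)^{-(d-2)/2}=P$ of them.

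**Blocks and words.** The blocks are indexed by $e=(k,i,v)$, with $1\le k\le K$, $0\le i<\ell$ and $v\in\mathbb Z_Q$. We call $k$ the layer and write $x_e=(t_e,z_e)\in\mathbb R\times\mathbb R^{d-1}$.

Identify each word $\omega\in\{0,1\}^r$ with a pair $(s,b)\in\{0,\dots,P-1\}\times\mathbb Z_Q$, and call $s=s(\omega)$ its slope. In layer $k$, the word *passes through* the $\ell$ blocks $(k,i,b+is)$. Exactly one word of each slope passes through each block.

Two distinct words share at most one block in a layer. Indeed, two common blocks would give $(i-i')(s-s')\equiv0\pmod Q$. This product has modulus below $Q$, so $s=s'$, and then $b=b'$.

**The known polytope.** Let $a^0$ be the unit mass at the zero word. Consider numbers $a^k(\omega)\ge0$ and $y^k(\omega,i)$ satisfying, for $1\le k\le K$,

$$a^k(w0)+a^k(w1)=a^{k-1}(0w)+a^{k-1}(1w)\qquad(w\in\{0,1\}^{r-1}), \tag{5.2}$$

$$0\le y^k(\omega,i)\le a^k(\omega),\qquad \frac1\ell\sum_iy^k(\omega,i)\le\Big(\rho+\frac\beta3\Big)a^k(\omega). \tag{5.3}$$

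Each $a^k$ has total mass one. Let $\mathcal C$ be the set of all resulting points

$$x_e=\frac1{\sqrt\ell}\sum_{\omega\text{ through }e}\Big(a^k(\omega),\ \big(a^k(\omega)-\eta\,y^k(\omega,i)\big)\theta_{s(\omega)}\Big),\qquad e=(k,i,v). \tag{5.4}$$

**The hidden cones.** Draw independent fair bits $\sigma_1,\dots,\sigma_K$, and put $\sigma_k=0$ for $k\le0$. Let $\omega_k=(\sigma_{k-r+1},\dots,\sigma_k)$. Let $\omega_k'$ be $\omega_k$ with its last bit reversed.

A *cell* is a triple $(k,\omega,i)$. It belongs to the $i$th block through which $\omega$ passes in layer $k$. It is *marked* if $\omega=\omega_k'$. Given $\sigma$, draw independent bits $\xi(k,\omega,i)$, with mean $\rho+\beta$ on marked cells and mean $\rho$ elsewhere.

Let $\mathcal K_e$ be the intersection of the cone $\mathcal L=\{(t,z):\|z\|\le t\}$ with the half-spaces

$$\theta_{s(\omega)}^Tz\le(1-\eta)t, \tag{5.5}$$

one for each cell of $e$ with $\xi=1$. Put $\mathcal K=\prod_e\mathcal K_e$. The objective is given by

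$$\phi(x)=\tfrac12\operatorname{dist}^2(x,\mathcal C),\qquad h_e(x_e)=\tfrac12\operatorname{dist}^2(x_e,\mathcal K_e)+\tfrac\mu2\|x_e\|^2 . \tag{5.6}$$

It has the form (1.3) with $L=1+\mu$, and $\nabla\phi$ is $1$-Lipschitz.

### 5.2. Three properties

**Lemma 5.1.** *The value and gradient of $h_e$ at a point are determined by the bit of at most one cell of $e$. The choice of this cell depends only on the point.*

*Proof.* Consider the closed caps

$$\mathcal L_s=\{(t,z)\in\mathcal L:\theta_s^Tz\ge(1-\eta)t\}.$$

For $s\ne s'$ we have $\|\theta_s+\theta_{s'}\|^2\le4-8\eta<4(1-\eta)^2$. Hence distinct caps meet only at the origin.

It suffices to determine the projection of the point onto $\mathcal K_e$. Let $\pi$ be its projection onto $\mathcal L$. If $\pi=0$, or $\pi$ lies in no cap, then $\pi\in\mathcal K_e$ and no bit is needed.

Otherwise $\pi$ lies in exactly one cap $\mathcal L_s$, and we read the corresponding bit. If it is $0$, again $\pi\in\mathcal K_e$. If it is $1$, let $\pi'$ be the projection onto the intersection of $\mathcal L$ with this one half-space (5.5). Then $\pi'\in\mathcal L_s$, since otherwise the added constraint would be inactive and $\pi'$ would equal $\pi$. So $\pi'$ satisfies all the other constraints (5.5), and it is the required projection. ∎

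Let $\mathcal G$ be the event that, in every layer $k$,

$$\frac1\ell\sum_i\xi(k,\omega_k,i)\le\rho+\frac\beta3,\qquad \frac1\ell\sum_i\xi(k,\omega_k',i)\ge\rho+\frac{2\beta}3 .$$

By Hoeffding's inequality and (5.1), $\mathcal G$ fails with probability at most $2Ke^{-2\ell\beta^2/9}\le0.01$. Define

$$\zeta=\frac{\eta\beta}{200\sqrt K},\qquad \chi_k(x,\omega)=\frac1{\sqrt\ell}\sum_e t_e ,$$

where the sum is over the blocks through which $\omega$ passes in layer $k$. The function $\chi_k(\cdot,\omega)$ is $1$-Lipschitz in the variables of that layer.

**Lemma 5.2.** *On the event $\mathcal G$ the following hold.*

*(i) The set $\mathcal C\cap\mathcal K$ contains a point $\bar x$ with $\|\bar x\|^2\le2K$.*

*(ii) If $x$ is within distance $\zeta$ of both $\mathcal C$ and $\mathcal K$, then for every $k$ we have $\chi_k(x,\omega_k)\ge0.85$, and $\chi_k(x,\omega)\le0.15$ for all $\omega\ne\omega_k$.*

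*Proof.* (i) Let $a^k$ be the unit mass at $\omega_k$, and put $y^k(\omega_k,i)=\xi(k,\omega_k,i)$, with all other $y$ equal to zero. Then (5.2) and (5.3) hold. Each layer has $\ell$ nonzero blocks, of the form $\ell^{-1/2}(1,(1-\eta\xi)\theta_s)$. These lie in their cones, because $\theta_s^T\theta_{s'}\le1-4\eta$ for $s'\ne s$.

(ii) Let $u$ be the point of $\mathcal C$ nearest to $x$, represented by $a$ and $y$. Let $D_k$ be the distance from the $k$th layer of $u$ to the product of the cones in that layer. Then $\sum_kD_k^2\le4\zeta^2$.

Fix $k$, and put $J=\{i:\xi(k,\omega_k',i)=1\}$. For $i\in J$, let $e_i$ be the block of the cell $(k,\omega'_k,i)$. The linear function

$$\psi(t,z)=\theta_{s(\omega_k')}^Tz-(1-\eta)t$$

has norm at most $\sqrt2$ and is nonpositive on $\mathcal K_{e_i}$. By (5.3) and (5.4),

$$\eta\big(a^k(\omega_k')-y^k(\omega_k',i)\big)-2\sum_{\substack{\omega\ne\omega_k'\\ \omega\text{ through }e_i}}a^k(\omega)\ \le\ \sqrt\ell\,\psi(u_{e_i})\ \le\ \sqrt{2\ell}\operatorname{dist}(u_{e_i},\mathcal K_{e_i}).$$

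Sum over $i\in J$. By $\mathcal G$ and (5.3), the first terms add up to at least $\eta\beta\ell\,a^k(\omega_k')/3$. Every other word passes through at most one $e_i$, so the second terms add up to at least $-2$. The right sides add up to at most $\sqrt2\,\ell D_k$. Hence

$$a^k(\omega_k')\le\frac3{\eta\beta}\Big(\frac2\ell+\sqrt2D_k\Big).$$

Summing over the layers and using (5.1),

$$\sum_ka^k(\omega_k')\le\frac{6K}{\eta\beta\ell}+\frac{6\sqrt{2K}\,\zeta}{\eta\beta}<0.1 .$$

Equation (5.2) gives $a^k(\omega_k)\ge a^{k-1}(\omega_{k-1})-a^k(\omega_k')$. Therefore $a^k(\omega_k)\ge0.9$ for all $k$. The intersection property also gives

$$a^k(\omega)\le\chi_k(u,\omega)\le a^k(\omega)+1/\ell .$$

The claim follows, since $\|x-u\|\le\zeta\le1/200$ and $\ell\ge120$. ∎

**Lemma 5.3.** *Suppose that a randomized method works for $T$ rounds, reading at most one cell of each block in each round. For every $k>K/2$, it guesses $\omega_k$ correctly with probability at most $0.11$.*

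*Proof.* Generate each bit $\xi$ when it is first read. Call a first reading in round $t$ *early* if its layer satisfies $k>tr$. Consider a reference experiment in which every early reading has mean $\rho$, whether or not the cell is marked.

In the reference experiment, the first $t$ rounds depend on $\sigma$ only through $\sigma_1,\dots,\sigma_{tr}$. So for $k>tr$, the word $\omega_k'$ is uniform and independent of the cells selected in round $t$. At most $\ell Q$ cells of that layer are selected, and each is marked with probability $1/(PQ)$. The expected total number of early readings of marked cells is therefore at most $TK\ell/P$.

We compare the joint laws of $\sigma$ and the transcript in the two experiments. If $(\rho,\beta)=(0,1)$, the experiments can be coupled to agree until such a reading occurs. By (5.1), their total variation distance is at most $1/200$.

If $\rho=\frac12$, each such reading contributes $-\frac12\ln(1-4\beta^2)\le4\beta^2$ to the relative entropy of the reference law with respect to the true law. All other readings contribute zero. The chain rule and Pinsker's inequality bound the total variation distance by

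$$\sqrt{2\beta^2TK\ell/P}\le0.1 .$$

For $k>K/2=r(T+1)$, the word $\omega_k$ is independent of the whole reference transcript. A guess is then correct with probability $2^{-r}\le0.01$, and the lemma follows. ∎

### 5.3. The bounds

Put $\alpha_3=\frac1{20}$, and $\alpha_d=\frac12-\frac3{d+2}$ for $d\ge5$.

**Theorem 5.4.** *There are absolute constants $c,C,\kappa_0>0$ with the following property. Let $\kappa\ge\kappa_0$, and let $d=3$ or $d\ge5$. There is a finite family of problems (1.3), with blocks of order $d$, $L/\mu=\kappa$ and $n\le d\kappa^C$, sharing one convex function $\phi$ with $L$-Lipschitz gradient. Every randomized method that starts at $x^0=0$ and makes at most*

$$c\,\kappa^{\alpha_d}/\log\kappa$$

*calls returns a $\frac1{10}$-solution with probability at most $\frac14$ on some member of the family.*

*Proof.* Use (5.6) with $\mu=1/(\kappa-1)$. Suppose that (5.1) holds, together with

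$$\sqrt\kappa\ge\frac{300K}{\eta\beta}. \tag{5.7}$$

Then $2\mu K\le\zeta^2$. On $\mathcal G$, Lemma 5.2(i) gives $f(x^*)\le\mu K$. Hence $\|x^*\|^2\le2K$, and $x^*$ is within distance $\zeta$ of both $\mathcal C$ and $\mathcal K$.

Let $\hat x$ be the output after at most $T$ calls, and guess $\omega_k$ by maximizing $\chi_k(\hat x,\cdot)$. By Lemma 5.2(ii), the guess is correct if the $k$th layer of $\hat x-x^*$ has norm at most $0.3$.

If $\hat x$ is a $\frac1{10}$-solution, the squared norms of the last $K/2$ layers of $\hat x-x^*$ have average at most $0.04$. At least $5/9$ of these layers then give correct guesses. Let $q$ be the probability of a $\frac1{10}$-solution on the random problem. Lemmas 5.1 and 5.3 yield

$$\tfrac59(q-0.01)\le0.11,$$

so $q<\frac14$. The same bound holds for some fixed member of the family.

It remains to choose the parameters. In both cases we specify a number $K_0$ and take $T=\lfloor K_0/(2r)\rfloor-1$, so that $K\le K_0$.

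*Case $d=3$.* Let $P$ be the largest power of two with $P^{10}\le\kappa$. Take

$$\ell=P^5,\qquad\rho=\tfrac12,\qquad\beta=\sqrt{r/\ell},\qquad K_0=\sqrt P/1000 .$$

Here $r=7\log_2P$ and $\eta=1/(8P^2)$, and $\beta\le\frac14$ for large $P$. The three conditions in (5.1) follow from

$$\ell\beta\ge P^{5/2}\ge960KP^2,\qquad r\ge5\ln P,\qquad 200rTK\le100K^2\le P .$$

Also $300K/(\eta\beta)\le2.4P^5/\sqrt r\le\sqrt\kappa$. We obtain $T\ge c\kappa^{1/20}/\log\kappa$.

*Case $d\ge5$.* Take $(\rho,\beta)=(0,1)$. Let $P$ be the largest power of two with

$$30P^{(d+2)/(3(d-2))}\le\sqrt\kappa .$$

Put $\nu=P^{2/(d-2)}=1/(8\eta)$ and $K_0=\frac1{80}(P/\nu)^{1/3}$. Let $\ell$ be the least power of two that is at least $960K_0\nu$.

The first two conditions in (5.1) are immediate. The third follows from $200\ell TK\le384000\,\nu K_0^3\le P$. Condition (5.7) follows from

$$300K/\eta\le2400K_0\nu=30P^{(d+2)/(3(d-2))}.$$

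Finally $K_0\ge\kappa^{\alpha_d}/4800$, $P\le\kappa^{3/2}$ and $\ell\le\sqrt\kappa$. Thus $r=O(\log\kappa)$ and $T\ge c\kappa^{\alpha_d}/\log\kappa$, uniformly in $d$.

In both cases $n=dK\ell Q\le d\kappa^C$. ∎

The bound for $d=3$ also applies when blocks of order four are allowed. For $d=\lceil\log\kappa\rceil$ the theorem gives $\Omega(\sqrt\kappa/\log\kappa)$ calls. This is within a logarithm of the accelerated method, which ignores the blocks altogether.

The function $\phi$ above is known, but it is neither sparse nor quadratic. It can be made both, at the price of a smaller exponent and a higher accuracy.

**Theorem 5.5.** *There is an absolute constant $C$ such that, for every sufficiently large $T$, there is a finite family of problems (1.3) with the following properties.*

1. *The blocks have order at most three, and $n,\kappa\le T^C$.*
2. *The common known part is $\phi(w)=\frac12\|Aw-g\|^2$. The matrix $A$ has at most three nonzeros in each row and column, each of modulus at most one.*
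3. *Every randomized method that starts at $0$ and makes at most $T$ calls returns a $T^{-C}$-solution with probability at most $\frac14$ on some member.*

*In particular, each $f$ is a sum of convex elements of at most three variables, each variable occurs in at most four elements, and each partial derivative depends on at most nine known variables.*

*Proof.* Use the parameters of the case $d=3$, with $P$ the least power of two exceeding $T^3$. For large $T$, they allow more than $T$ calls. The linear system (5.2)–(5.4), together with $a\ge0$, has $P^{O(1)}$ variables and constraints. Its coefficients have modulus at most one.

We first show that if every constraint is violated by at most $\tau$, then

$$\operatorname{dist}(x,\mathcal C)\le P^{O(1)}\tau. \tag{5.8}$$

Replace $a$ by its positive part, so that (5.2) holds to within $5\tau$. Starting from $\tilde a^0=a^0$, divide the mass $\tilde a^{k-1}(0w)+\tilde a^{k-1}(1w)$ between $w0$ and $w1$ in the ratio $a^k(w0):a^k(w1)$. Divide it arbitrarily if both numbers vanish. The resulting $\tilde a$ satisfies (5.2) exactly, and

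$$\|\tilde a^k-a^k\|_1\le\|\tilde a^{k-1}-a^{k-1}\|_1+5\cdot2^r\tau .$$

Next clip each $y^k(\omega,i)$ to $[0,\tilde a^k(\omega)]$, and decrease these numbers until (5.3) holds. Recompute $x$ from (5.4). Every change is at most $P^{O(1)}\tau$, which proves (5.8).

We now make the system sparse. Turn each inequality into an equation with a slack variable $s\ge0$. Attach to each variable a chain of equal copies, one for each occurrence. Evaluate each equation through a chain of partial sums. This gives a system $Aw=g$ as in property 2, of size $P^{O(1)}$. The vector $w$ includes the original blocks $x_e$. Define

$$f(w)=\tfrac12\|Aw-g\|^2+\tfrac12\sum_{\text{slacks }s}\min\{s,0\}^2+\tfrac12\sum_e\operatorname{dist}^2(x_e,\mathcal K_e)+\tfrac\mu2\|w\|^2 .$$

Every variable outside the $x_e$ forms a block of order one.

On $\mathcal G$, the point in Lemma 5.2(i) extends to a vector $\bar w$ at which the first three terms vanish. Its norm is at most a fixed bound $W=P^{O(1)}$. Hence the minimizer satisfies $\|w^*\|\le W$, and all its residuals are at most $\sqrt\mu\,W$.

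Adding residuals along the chains, we see that the original constraints hold to within $P^{O(1)}\sqrt\mu$. By (5.8), a choice $\mu=P^{-O(1)}$ puts the $x$-part of $w^*$ within distance $\zeta$ of both $\mathcal C$ and $\mathcal K$.

A $1/(10W)$-solution is within distance $0.1$ of $w^*$. By Lemma 5.2(ii), it determines every $\omega_k$. Lemmas 5.1 and 5.3 bound the probability of finding one by $0.11+0.01<\frac14$.

For the last assertion, take the squared residuals and the block functions as the elements. A variable occurs in at most three equations, each with at most two other variables, and in one block with at most two other variables. ∎

## 6. Conclusion

For strongly convex block functions with Lipschitz gradients and a known convex coupling, the order of the blocks decides whether learning curvature removes ill-conditioning. Blocks of order one or two cost polylogarithmically many gradients. Blocks of order three can cost a power of the condition number, and for large blocks the worst case approaches that of an unstructured problem. A known sparsity pattern, which reduces a quadratic to a bounded number of evaluations, gives no polylogarithmic guarantee for general strongly convex functions.

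These are results on evaluation counts. The PLM method does not have the $O(n)$ arithmetic cost of a diagonal update. The hard functions have Lipschitz gradients but are not twice differentiable everywhere, and we do not claim that the exponents $\alpha_d$ are sharp. The sparse examples of Theorem 5.5 are not banded. We leave open whether bounded bandwidth restores a polylogarithmic bound.
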